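# When Is Higher-order Spectral Clustering Redundant?

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order spectral clustering reweights each edge of a graph by the number of induced copies of a graphlet $H$ that contain it. In this work, we ask for which $H$ this reweighting can change the cluster structure. We consider regular graphs whose neighborhood-sized sets have spectral gap at least $\gamma$, and which may have arbitrary communities at larger scales. Each graphlet has a threshold $\gamma^*(H)$ above which its Laplacian is spectrally equivalent to the ordinary one, so that the graphlet conductance and ordinary conductance of every cut agree up to a constant factor. We show that the threshold is

1. $1$ if $H$ contains a cycle,
2. exactly $1-1/(\Delta-1)$ for paths, stars and brooms of maximum degree $\Delta$, and
3. $1-1/(\Delta+O(\Delta^{3/4}))$ for every tree of maximum degree $\Delta$, whatever its size.

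This determines the threshold of every graphlet with at most five nodes. We also exhibit a tree for which the exact formula fails, and we show that random node types do not remove the redundancy.

## 1 Introduction

Graph clustering traditionally looks for cuts that are crossed by few edges. Higher-order clustering looks for cuts that are crossed by few copies of a small pattern [2, 3]. Counting these copies is expensive, and the cost is accepted in the hope of finding structure that edges miss.

Carranza, Rossi, Rao and Koh [1] developed this approach for an arbitrary typed graphlet $H$. Their adjacency matrix gives a pair of nodes weight only when the pair is an *edge* of an induced copy of $H$. The resulting graph $G^H$ is therefore a reweighting of the input $G$. Their theory compares graphlet conductance with the spectrum of $G^H$, but it does not compare $G^H$ with $G$. In their experiments, the untyped-graphlet baseline sometimes beats ordinary spectral clustering by a wide margin and sometimes ties with it. This suggests a basic question: *which graphlets can reveal a cluster that edges do not?*

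Two simple effects must be set aside. The first is uneven degrees. If two hubs of degree $n^{2/3}$ are added to a bounded-degree expander, they carry almost all of its 3-node paths. The second is a lack of expansion at the scale of one neighborhood. Disjoint cliques, for example, contain no induced 3-node path. We therefore study $d$-regular graphs in which sets of $O(d)$ nodes have spectral gap at least $\gamma$, and we assume nothing about larger sets.

In this paper, we locate the gap $\gamma^*(H)$ above which $H$ is *redundant*, meaning that $G^H$ is always spectrally equivalent to $G$. A graphlet with a cycle is never redundant. A path is redundant at every positive gap. For a tree of maximum degree $\Delta$,
$$1-\frac1{\Delta-1}\;\le\;\gamma^*(H)\;\le\;1-\frac1{\Delta+C\Delta^{3/4}},$$
where $C$ is an absolute constant. The threshold is thus governed by the maximum degree, and not by the number of nodes or edges.

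The lower bound is exact for brooms, a family that includes all trees with at most five nodes. Below its threshold, a broom may be absent from $G$. Above it, the broom crosses every cut at the largest possible rate, up to a constant. To our knowledge, earlier results on induced paths and trees in spectral expanders [6, 7, 8] give neither the sharp gap nor counts across cuts.

Section 2 gives the definitions, and Section 3 proves the main theorem and its consequences for typed graphlets. Section 4 treats examples, including a tree that exceeds the lower bound. Section 5 reviews related work, and Section 6 concludes.

## 2 Framework

### 2.1 Graphlets and Their Laplacians

Let $G=(V,E)$ be a simple $d$-regular graph with $n$ nodes and adjacency matrix $A$. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$. We write $A_U$ for the principal submatrix on $U$, and $\lambda_j(G)$ for the $j$th smallest eigenvalue of the normalized Laplacian.

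A *graphlet* $H$ is a connected graph with $k\ge3$ nodes. Its maximum degree is $\Delta$. An *instance* of $H$ is an induced copy of $H$ in $G$.

**Definition 1 (Graphlet conductance [1]).** The graph $G^H$ gives each edge $e$ a weight $w_H(e)$ equal to the number of instances containing $e$. The graphlet conductance of a cut is
$$\phi^H_G(S,\bar S)=\frac{\operatorname{cut}^H_G(S,\bar S)}{\min(\operatorname{vol}^H_G(S),\operatorname{vol}^H_G(\bar S))}.$$
The numerator counts the instances that meet both sides, and volumes are taken in $G^H$. The minimum over cuts is $\phi^H(G)$. Ordinary conductance is denoted by $\phi_G(S,\bar S)$.

For $f:V\to\mathbb R$ and $E'\subseteq E$, put
$$\mathcal E_{E'}(f)=\sum_{uv\in E'}(f_u-f_v)^2,\qquad \mathcal E^H(f)=\sum_{uv\in E}w_H(uv)(f_u-f_v)^2 .$$

A connected set can be grown one neighbor at a time from any nonempty subset. Hence, for $j\ge1$,
$$\text{any } j \text{ given nodes lie in at most } k!\,d^{k-j} \text{ connected } k\text{-sets}. \tag{1}$$
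In particular, $\mathcal E^H\le k!\,d^{k-2}\mathcal E_E$ always holds.

When nodes and edges have types, we follow [1]. An instance of a *typed graphlet* of shape $H$ is an instance of $H$ with a prescribed set of node types and a prescribed set of edge types.

### 2.2 Local Spectral Gap

**Definition 2 (Local gap).** Given $M$, a node set is *small* if it has at most $Md$ nodes. The local gap of $G$ is
$$\gamma_M(G)=1-\frac1d\max_{U\text{ small}}\|A_U\|.$$

**Note.** If $f$ is supported on a small set, then $(\sum_v f_v)^2\le Md\|f\|^2$. Therefore
$$\gamma_M(G)\ge(1-Md/n)\,\lambda_2(G). \tag{2}$$
A local gap is much weaker than a global one. It persists in a disjoint union of large expanders, and it survives the rewiring of a small fraction of the edges at each node. Graphs with pronounced communities are thus allowed.

### 2.3 Redundancy

**Definition 3 (Redundancy threshold).** A graphlet $H$ is *redundant at* $\gamma\in(0,1)$ if there are $M,c>0$ such that
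$$\mathcal E^H(f)\ge c\,d^{k-2}\,\mathcal E_E(f)\quad\text{for all }f \tag{3}$$
in every $d$-regular graph with $d\ge M$ and $\gamma_M(G)\ge\gamma$. The threshold $\gamma^*(H)$ is the infimum of such $\gamma$, or $1$ if there is none.

**Definition 4 (Broom).** A *broom* consists of a path with $p\ge1$ edges and $\ell\ge1$ further leaves attached to one end of the path. It has $k=p+\ell+1$ and $\Delta=\ell+1$. Paths are the case $\ell=1$, and stars are the case $p=1$.

## 3 Theoretical Analysis

In this section, we bound $\gamma^*(H)$. An individual edge may lie in no instance, so (3) cannot be proved edge by edge. Lemmas 1–3 show how to route around such edges. Lemmas 4–5 treat brooms, Lemmas 6–8 treat all trees, and Lemma 9 gives the lower bounds. Theorem 1 and two corollaries follow.

In Lemmas 1–8, $H$ and $\gamma$ are fixed, $d\ge M$, and $\gamma_M(G)\ge\gamma$. We put
$$\rho=(1-\gamma)d.$$
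Every small set then induces a graph whose norm, and hence whose average degree, is at most $\rho$. Constants may depend on $H$, $\gamma$ and the fixed parameters of a lemma, but not on $d$ or $G$. We take $M$ sufficiently large in terms of the same quantities. In particular, $\rho\ge1$.

An edge is *heavy* if it lies in $\Omega(d^{k-2})$ instances. A set $E'$ *supports* $G$ if $\mathcal E_E\le O(1)\cdot\mathcal E_{E'}$. To prove (3), it suffices to show that the heavy edges support $G$.

### 3.1 Routing Around Edges

**Lemma 1.** *Let $E'\subseteq E''\subseteq E$. Suppose that for each $uv\in E''\setminus E'$ there are at least $\eta d$ nodes $w$ with $uw,vw\in E'$. Then $\mathcal E_{E''}\le(1+4/\eta)\,\mathcal E_{E'}$.*

*Proof.* Average the inequality $(f_u-f_v)^2\le2(f_u-f_w)^2+2(f_w-f_v)^2$ over these nodes $w$, and sum over $uv$. Each edge of $E'$ is used by at most $2d$ edges $uv$. ∎

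**Lemma 2.** *For fixed $t\ge2$ and all $u,v$, we have $(A^t)_{uv}\le2d\rho^{t-2}$.*

*Proof.* Let $\delta=(1-\gamma)^{t-2}/t$. Let $U$ be the set of nodes $x$ with $(A^i)_{ux}>\delta d^{i-1}$ for some $1\le i<t$. The rows of $A^i$ sum to $d^i$, so $|U|\le td/\delta$ and $U$ is small.

At most $d\|A_U\|^{t-2}\le d\rho^{t-2}$ walks from $u$ to $v$ have all their inner nodes in $U$. At most $\delta d^{i-1}\cdot d^{t-i}$ have their $i$th inner node outside $U$. Summing the latter bound over $i$ gives at most $t\delta d^{t-1}=d\rho^{t-2}$. ∎

**Lemma 3.** *Fix $\delta>0$, and call an edge thin if its ends have at most $(1+\delta)\rho$ common neighbors. The thin edges support $G$.*

*Proof.* Let $\theta=(1+\delta)^{-1/4}$ and $\mu=\rho/\theta$. Choose a constant $J$ with
$$8\theta^J/(1-\theta)\le(1/\theta-1)(1-\gamma).$$
For each node $x$, define the nonnegative vectors
$$h_x=\sum_{j=1}^J\mu^{1-j}A^j\mathbf 1_x,\qquad g_x=\mu^{1-J}A^{J+1}\mathbf 1_x .$$
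They satisfy $\sum_{w\in N(x)}h_w\le\mu h_x+g_x$ entrywise. Lemma 2 gives $\|A^j\mathbf 1_x\|\le\sqrt{2d}\,\rho^{j-1}$, so
$$\|h_x\|\le\frac{\sqrt{2d}}{1-\theta},\qquad\|g_x\|\le\mu\theta^J\sqrt{2d}.$$
Define the potential $\Psi(xy)=\langle h_x,h_y\rangle$. Since $h_x\ge\mathbf 1_{N(x)}$,
$$|N(x)\cap N(y)|\le\Psi(xy)\le 2d/(1-\theta)^2. \tag{4}$$

Let $uv$ be an edge that is not thin, and let $B=N(u)\cap N(v)$. Write $\wedge$ and $\vee$ for the entrywise minimum and maximum. Because $B$ lies in both neighborhoods,
$$\sum_{w\in B}h_w\le\mu(h_u\wedge h_v)+g_u+g_v .$$
Take the inner product with $h_u\vee h_v$, and note that $\langle h_u\wedge h_v,\,h_u\vee h_v\rangle=\Psi(uv)$. This gives
$$\sum_{w\in B}\max\{\Psi(uw),\Psi(vw)\}\le\mu\Psi(uv)+\frac{8d\mu\theta^J}{1-\theta}\le\frac{\mu}{\theta}\Psi(uv)\le\theta^2|B|\,\Psi(uv).$$
The second step uses $\Psi(uv)\ge\rho$, and the third uses $|B|\ge\rho/\theta^4$. By Markov's inequality, at least $(1-\theta)|B|\ge(1-\theta)\rho$ nodes $w\in B$ have both $\Psi(uw)$ and $\Psi(vw)$ at most $\theta\Psi(uv)$.

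Let $E_i$ consist of the edges that are thin or have $\Psi\le\theta^{-i}\rho$. By (4), $E_0$ is the set of thin edges, and $E_i=E$ for some constant $i$. Lemma 1 applies to each pair $E_i\subseteq E_{i+1}$ with $\eta=(1-\theta)(1-\gamma)$. ∎

### 3.2 Brooms

**Lemma 4.** *Fix $\ell\ge1$ and $\eta>0$. A small set $X$ with $|X|\ge(\ell-1)\rho+\eta d$ contains $\Omega(d^\ell)$ independent sets of size $\ell$.*

*Proof.* As in Wilf's coloring bound [14], order $X$ by repeatedly removing a node of minimum degree. Each node then has at most $\rho$ later neighbors. Let $a=\lfloor\eta d/\ell\rfloor$. Pick one of the first $a$ remaining nodes, and delete those $a$ nodes together with the neighbors of the pick. A round deletes at most $a+\rho$ nodes, so $\ell$ rounds are possible. This produces $a^\ell$ distinct independent sets. ∎

The next proof is a counting version of the path argument of Gyárfás [9].

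**Lemma 5.** *A broom is redundant at every $\gamma>1-1/(\Delta-1)$.*

*Proof.* The hypothesis says that $d-\ell\rho=\Omega(d)$.

Suppose first that $p=1$. Choose $\delta>0$ with $d-(\ell+\delta)\rho=\Omega(d)$. For a thin edge $uv$, the set $N(v)\setminus N[u]$ has at least $(\ell-1)\rho+\Omega(d)$ nodes. Lemma 4 shows that $uv$ is heavy, and Lemma 3 finishes this case.

Now let $p\ge2$. Define $\eta$ by $d-\ell\rho=(p+2)\eta d$, and put $\sigma_i=\rho+(i+1)\eta d$ for $0\le i\le p$. Then
$$d-\sigma_i\ge(\ell-1)\rho+\eta d. \tag{5}$$

*Hulls.* Let $|F|\le kd$. An *$i$-hull* of $F$ is a small set $C\supseteq F$ such that every node of $C\setminus F$ has more than $\sigma_i$ neighbors in $C$. The set $F$ is itself a hull. Counting degrees gives $\sigma_i(|C|-|F|)\le\rho|C|$, so $|C|\le|F|/\eta$. For $M\ge2k/\eta$, the union of two $i$-hulls is therefore small, and so it is again an $i$-hull. Thus $F$ has an $i$-hull containing all the others.

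*Growing a path.* Fix an edge $uv$. Put $F_0=\varnothing$ and $F_1=N(u)\cup N(v)$. Let $C_i$ be the largest $i$-hull of $F_i$, so that $C_0=\varnothing$. For $i=1,\dots,p$, choose
$$x_i\in Z_i:=\{x\in F_i\setminus F_{i-1}:\ |N(x)\cap C_i|\le\sigma_i\},$$
and set $F_{i+1}=F_i\cup N(x_i)$.

We claim that $|Z_i|\ge\eta d$, whatever the earlier choices were. Suppose not. The set $C'=C_i\setminus Z_i$ contains $F_{i-1}$. Each node of $C'\setminus F_{i-1}$ has more than $\sigma_i$ neighbors in $C_i$, and hence more than $\sigma_{i-1}$ in $C'$. So $C'$ is an $(i-1)$-hull of $F_{i-1}$, and $C'\subseteq C_{i-1}$. It follows that $F_i\setminus C_{i-1}\subseteq Z_i$. For $i=1$, the left side has at least $d$ nodes. For $i>1$, it contains at least $d-\sigma_{i-1}\ge\eta d$ neighbors of $x_{i-1}$. This contradiction proves the claim.

The nodes $u$ and $v$ have all their neighbors in $F_1$, so $x_1\notin\{u,v\}$. By construction, $x_1\dots x_i$ is an induced path in which only $x_1$ is adjacent to $u$ or $v$. By (5) and Lemma 4, there are $\Omega(d^\ell)$ ways to attach $\ell$ independent leaves from $N(x_i)\setminus F_i$. These leaves have no neighbor among $u,v,x_1,\dots,x_{i-1}$.

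*Counting.* If $x_1$ is adjacent to exactly one of $u$ and $v$, then $u,v,x_1,\dots,x_{p-1}$ and the leaves at $x_{p-1}$ form an instance. If this holds for at least half of $Z_1$, then $uv$ lies in $\Omega(d^{p-1+\ell})$ instances and is heavy.

Otherwise, at least $\eta d/2$ choices of $x_1$ are adjacent to both $u$ and $v$. For each such choice, either of $u,v$ forms an instance with $x_1,\dots,x_p$ and the leaves at $x_p$. Both $ux_1$ and $vx_1$ are then heavy. By Lemma 1, the heavy edges support $G$. ∎

**Note.** For $p\ge2$, the proof uses only the average degree of small sets. For paths with at least four nodes, it is therefore enough that small sets have conductance bounded away from zero.

### 3.3 General Trees

Put $D=d/\rho=1/(1-\gamma)$, and assume that $D\ge10^8$. Set
$$\varepsilon=D^{-1/4}\le\tfrac1{100},\qquad\alpha=\frac{(1-\varepsilon)^2}{\rho},\qquad\beta=\frac{1-\varepsilon}{\rho},\qquad r=\lfloor(1-23\varepsilon)D\rfloor .$$
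Lemma 2 gives
$$\beta^{t-1}(A^t)_{xy}\le2D(1-\varepsilon)^{t-1}\qquad(2\le t\le2k+1). \tag{6}$$

We will give each node almost $D$ pairwise nonadjacent children, while choosing each neighbor with probability below $1/\rho$. The second requirement makes the expected interference between branches a convergent series.

**Lemma 6.** *Let $(1-\varepsilon)d\le|X|\le d$. There is a random independent set $I\subseteq X$ such that*

*(a) $|I|\ge(1-9\varepsilon)D$ with probability at least $1-\varepsilon/2$, and*

*(b) any $j$ given nodes all lie in $I$ with probability at most $j!\,\alpha^j$.*

*Proof.* The squared degrees of $G[X]$ sum to $\|A_X\mathbf 1\|^2\le\rho^2d$. Discard the at most $\varepsilon d$ nodes of degree above $\rho/\sqrt\varepsilon$, and let $Y$ be the rest. Put $\mu=\rho/(1-\varepsilon)^3$ and $s=\lfloor(1-8\varepsilon)D\rfloor\ge(1-9\varepsilon)D$. Perform the following round $s$ times, stopping early if $|Y|<\varepsilon d$.

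1. Let $\pi=\kappa(\mu\,\mathrm{Id}-A_Y)^{-1}\mathbf 1$, with $\kappa>0$ chosen so that the entries of $\pi$ sum to one. The entries are positive because $\|A_Y\|<\mu$.
2. Draw $y$ from $\pi$ and add it to $I$.
3. Independently mark each node of $Y$ with probability $\kappa$. Delete $N[y]$ and the marked nodes from $Y$.

We have $\mu\pi=A_Y\pi+\kappa\mathbf 1$. Summing the entries gives
$$\mathbb E[\deg_Y(y)]+\kappa|Y|=\mu. \tag{7}$$
In particular, $\kappa\le\mu/(\varepsilon d)\le\varepsilon$.

For (b), let $z\in Y$ and $a=(A_Y\pi)_z$. In the current round, $z$ is deleted with probability at least
$$a+(1-a)\kappa\ge(1-\kappa)(a+\kappa)\ge(1-\varepsilon)\mu\pi_z=\pi_z/\alpha .$$
A node is deleted only once. Hence, given any history, the probability that $z$ is drawn in some later round is at most $\alpha$. Applying this to each of the $j!$ possible orders proves (b).

For (a), let $\xi$ be $1+\deg_Y(y)$ plus the number of marks. This bounds the number of deletions in a round. By (7), $\xi$ has conditional mean $1+\mu$ and conditional variance at most $\mu\rho/\sqrt\varepsilon\le2\rho^2/\sqrt\varepsilon$.

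For large $d$, we have $s(1+\mu)\le D+(1-5\varepsilon)d\le(1-4\varepsilon)d$. An early stop requires more than $(1-3\varepsilon)d$ deletions. Chebyshev's inequality for the stopped martingale $\sum(\xi-1-\mu)$ bounds its probability by
$$\frac{2D\rho^2}{\sqrt\varepsilon\,(\varepsilon d)^2}=2\varepsilon^{3/2}\le\varepsilon/2. \qquad ∎$$

Let $T_h$ be the complete $r$-ary rooted tree of depth $h$. Define the *load* of a forbidden set $F$ at a node $v$, and the permitted load, by
$$\Lambda_h(v,F)=\sum_{j=1}^h\varepsilon^{2(j-1)}\beta^j(A^j\mathbf 1_F)_v,\qquad L=\varepsilon\beta d=\varepsilon(1-\varepsilon)D .$$

**Lemma 7.** *Let $h\le k$ and $\Lambda_h(v,F)\le L$. There is a random induced copy of $T_h$ rooted at $v$, whose other nodes avoid $F$, such that*

*(a) each node $x$ occurs at depth $j$ with probability at most $\beta^j(A^j)_{vx}$, and*

*(b) each particular copy has probability $O(d^{1-|T_h|})$.*

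*Proof.* We use induction on $h$. The case $h=0$ is trivial.

*Construction.* The first term of the load gives $|N(v)\cap F|\le\varepsilon d$. Draw $I\subseteq N(v)\setminus F$ by Lemma 6, and process its nodes in a fixed order. When $y$ is processed, let $W_y$ consist of $I\setminus\{y\}$ and all nodes of the branches built so far. Put
$$F_y=F\cup N(v)\cup\bigcup_{x\in W_y}N(x).$$
If $\Lambda_{h-1}(y,F_y)>L$, reject $y$. Otherwise, use the inductive hypothesis to draw a branch $T_{h-1}$ rooted at $y$ whose other nodes avoid $F_y$.

The run *succeeds* if at least $r$ branches are built. In that case, join the first $r$ of them to $v$. Since $|I|\ge2$, each $F_y$ contains $W_y\cup\{v\}$ and all their neighbors. Since $I$ is also independent, the result is an induced copy of $T_h$.

*Success probability.* We bound $\mathbb E\sum_{y\in I}\Lambda_{h-1}(y,F_y)$ by treating the three parts of $F_y$ separately. Each neighbor of $v$ lies in $I$ with probability at most $\alpha\le\beta$. So $F$ contributes at most
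$$\beta\sum_{y\in N(v)}\Lambda_{h-1}(y,F)\le\varepsilon^{-2}\Lambda_h(v,F)\le D/\varepsilon .$$
By (6), the set $N(v)$ contributes at most
$$\sum_{j=1}^{h-1}\varepsilon^{2(j-1)}\beta^{j+1}(A^{j+2})_{vv}\le2D .$$

Two distinct neighbors $y,y'$ of $v$ both lie in $I$ with probability at most $2\beta^2$. Given $I$, a node $x$ occurs at depth $i\ge0$ below $y'$ with probability at most $\beta^i(A^i)_{y'x}$. Summing over $y$, $y'$ and $x$, the third part contributes at most
$$2\sum_{j=1}^{h-1}\sum_{i=0}^{h-1}\varepsilon^{2(j-1)}\beta^{i+j+2}(A^{i+j+3})_{vv}\le4D\sum_{j\ge1}\sum_{i\ge0}\varepsilon^{2(j-1)}(1-\varepsilon)^{i+j}\le4D/\varepsilon .$$

The total is at most $6D/\varepsilon$. Each rejection accounts for load more than $L$, so the expected number of rejections is at most $7\varepsilon^{-2}=7\varepsilon^2D$. With probability at least $1-\varepsilon/2$, there are at most $14\varepsilon D$ rejections. Together with Lemma 6(a), this shows that the run succeeds with probability at least $1-\varepsilon$. We condition on success.

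*Verification.* For $j\ge1$, the probability in (a) is at most
$$\frac{\alpha}{1-\varepsilon}\sum_{y\in N(v)}\beta^{j-1}(A^{j-1})_{yx}=\beta^j(A^j)_{vx}.$$
For (b), the $r$ children of a given copy all lie in $I$ with probability $O(d^{-r})$. Given the past, each of its branches is then drawn with probability $O(d^{1-|T_{h-1}|})$. Conditioning costs a factor of at most 2, and $r|T_{h-1}|=|T_h|-1$. ∎

**Lemma 8.** *If $D\ge10^8$ and $D-23D^{3/4}\ge\Delta-1$, then every tree of maximum degree $\Delta$ is redundant at $\gamma=1-1/D$.*

*Proof.* Let $uv$ be thin with $\delta=1$. The first term of $\Lambda_k(v,N[u])$ is at most $\beta(2\rho+1)\le3$. By (6), the $j$th term is at most $4D\varepsilon^{2(j-1)}$ for $j\ge2$. Thus $\Lambda_k(v,N[u])\le6\varepsilon^2D\le L$.

By Lemma 7(b), there are $\Omega(d^{|T_k|-1})$ induced copies of $T_k$ rooted at $v$ whose other nodes avoid $N[u]$. Since $r\ge\Delta-1$, each such copy, together with $u$, contains an instance of $H$ in which $u$ is a leaf attached to $v$. By (1), one instance arises from $O(d^{|T_k|-k+1})$ copies. So $uv$ is heavy, and Lemma 3 completes the proof. ∎

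### 3.4 Lower Bounds

We use two known results.

- For every prime $q\equiv1\pmod 4$, there are $(q+1)$-regular graphs of arbitrarily large girth whose second adjacency eigenvalue is at most $2\sqrt q$ [15].
- Every $(a,q)$-biregular bipartite graph with $a,q\ge2$ has a 2-lift whose new eigenvalues are at most $\sqrt{a-1}+\sqrt{q-1}$ [16].

**Lemma 9.** *Suppose that $H$ has a cycle and $\gamma<1$, or that $H$ is a tree with $\Delta\ge3$ and $\gamma<1-1/(\Delta-1)$. For infinitely many $d$, there are arbitrarily large $d$-regular graphs $G$ with $\lambda_2(G)\ge\gamma$ in which some cut has instances on both sides and splits none.*

*Proof.* Fix $\gamma'$ strictly between $\gamma$ and the stated bound. We first find arbitrarily large $d$-regular graphs $G_0$ with $\lambda_2(G_0)\ge\gamma'$ and no instance of $H$. If $H$ has a cycle, take the graphs of [15] with $q$ large and girth above $k$.

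If $H$ is a tree, put $a=\Delta-1$ and let $q$ be a large prime. Consider the incidence graph between the points of $\mathbb F_q^2$ and the lines of $a$ parallel classes. It is $(a,q)$-biregular, has no 4-cycle, and has second eigenvalue $\sqrt q$. Repeated 2-lifts make it arbitrarily large. They create no 4-cycle, and they can be chosen to keep the second eigenvalue at most $\sqrt{a-1}+\sqrt{q-1}$.

Let $B$ be the lifted point–line incidence matrix, and let $G_0$ have adjacency matrix $BB^\top-a\,\mathrm{Id}$. This graph is simple, has degree $d=a(q-1)$, and satisfies $\lambda_2(G_0)\ge1-1/a-o(1)$ as $q\to\infty$. Each neighborhood is covered by $\Delta-1$ cliques, so $G_0$ has no instance of $H$.

Now choose $2k$ nodes of $G_0$ at pairwise distance above $4k$. Split them into two groups, and identify each group with $V(H)$. In each group and for each edge $xy$ of $H$, take previously unused $G_0$-neighbors $x'$ of $x$ and $y'$ of $y$. Replace the edges $xx',yy'$ by $xy,x'y'$.

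The new graph $G$ is $d$-regular, and each group induces $H$. At most $2k$ entries change in each row of the adjacency matrix, so $\lambda_2(G)\ge\gamma'-2k/d\ge\gamma$. Every instance must contain a modified pair, and so it lies within $G_0$-distance $k$ of one group. The nodes within that distance of the first group give the required cut. ∎

### 3.5 Main Result

**Theorem 1.** *Let $H$ be a graphlet with maximum degree $\Delta$.*

*(i) If $H$ contains a cycle, then $\gamma^*(H)=1$.*

*(ii) If $H$ is a broom, then $\gamma^*(H)=1-\frac1{\Delta-1}$.*

*(iii) If $H$ is a tree, then, for an absolute constant $C$,*
$$1-\frac1{\Delta-1}\le\gamma^*(H)\le1-\frac1{\Delta+C\Delta^{3/4}} .$$

*Proof.* Let $\gamma>0$ be below the claimed lower bound, and fix any $M$. Apply Lemma 9 with a slightly larger gap, taking $d$ large and then $n$ large. By (2), $\gamma_M(G)\ge\gamma$. The indicator of the cut has $\mathcal E^H=0<\mathcal E_E$, so (3) fails.

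Lemma 5 gives the upper bound in (ii). For (iii), take $C=10^8$ and $D=\Delta+C\Delta^{3/4}$. Then $23D^{3/4}\le23(1+C)^{3/4}\Delta^{3/4}\le C\Delta^{3/4}$, so Lemma 8 applies. ∎

In the following corollaries, $\gamma>\gamma^*(H)$, and $G$ satisfies the conditions of Definition 3.

**Corollary 1.** *Uniformly over all cuts and all $j$,*
$$\phi_G^H(S,\bar S)=\Theta(\phi_G(S,\bar S)),\qquad\lambda_j(G^H)=\Theta(\lambda_j(G)).$$
*Ordinary spectral clustering, which counts no graphlets, returns a cut of graphlet conductance $O(\sqrt{\phi^H(G)})$.*

*Proof.* By (1) and (3), $\mathcal E^H=\Theta(d^{k-2})\,\mathcal E_E$. Taking $f=\mathbf 1_v$ shows that all degrees in $G^H$ are $\Theta(d^{k-1})$. An instance that crosses a cut contributes between $1$ and $|E(H)|$ to $\mathcal E^H(\mathbf 1_S)$, which gives the first estimate. The second follows from the Courant–Fischer theorem. The last statement follows from the first estimate and Cheeger's inequality for $G$ [19]. ∎

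**Corollary 2.** *(a) For any assignment of types, every cut with $\phi_G(S,\bar S)>0$ satisfies $\phi^{H'}_G(S,\bar S)=\Omega(\phi_G(S,\bar S))$ for some typed graphlet $H'$ of shape $H$.*

*(b) Suppose there is one edge type, and node types are drawn independently and uniformly from $\tau\le k-1$ values. Let $H'$ have shape $H$ and use all $\tau$ types. With probability at least $1-nd\,e^{-\Omega(d)}$, the conclusions of Corollary 1 hold for $H'$.*

*Proof.* (a) The typed graphlets partition the instances of $H$, so their cut sizes and volumes add up to those of $H$. A sum of minima is at most the minimum of the sums. Hence $\phi_G^H(S,\bar S)\le\max_{H'}\phi_G^{H'}(S,\bar S)$, where the maximum is over the typed graphlets that cross the cut. Now apply Corollary 1.

(b) Edges with $w_H<cd^{k-2}/2$ account for at most half of the right side of (3). By (1), the remaining edges support $G$. Fix such an edge $uv$, and condition on the types of its ends. At most $k-2$ types are still missing, so each instance through $uv$ is an instance of $H'$ with probability at least $\tau^{2-k}$. Thus $\mathbb E\,w_{H'}(uv)=\Omega(d^{k-2})$.

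For $x\notin\{u,v\}$, let $a_x$ be the number of instances of $H$ containing $u$, $v$ and $x$. By (1), $a_x=O(d^{k-3})$ and $\sum_xa_x=O(d^{k-2})$, so $\sum_xa_x^2=O(d^{2k-5})$. Changing the type of $x$ changes $w_{H'}(uv)$ by at most $a_x$.

McDiarmid's inequality [18] bounds the probability of a downward deviation $t$ by $\exp(-2t^2/\sum_xa_x^2)$. So $uv$ is heavy for $H'$ except with probability $e^{-\Omega(d)}$. A union bound over edges gives (3) for $H'$, and the proof of Corollary 1 applies. ∎

## 4 Examples

### 4.1 Small Graphlets

Every tree with three to five nodes is a broom. Theorem 1 therefore gives the exact thresholds in Table 1, which include all the shapes used in the experiments of [1].

**Table 1: Thresholds of all graphlets with three to five nodes.**

| Graphlet | $\gamma^*(H)$ |
|---|---|
| Paths with 3, 4 or 5 nodes | $0$ |
| 4-node star; 5-node fork ($p=\ell=2$) | $1/2$ |
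| 5-node star | $2/3$ |
| All others | $1$ |

### 4.2 A Tree Above the Lower Bound

The formula for brooms does not extend to all trees. The obstruction comes from nodes with many identical neighbors, as in an example of Girão and Hurley [8].

**Proposition 1.** *Let $T$ be the ball of radius 3 in the 3-regular tree, so that $k=22$ and $\Delta=3$. Then $\gamma^*(T)\ge30/59>1/2$.*

*Proof.* Let $t$ be large. A *block* consists of a clique $Q$ of size $20t$, a clique $R$ of size $10t-1$, and an independent set $P$ of size $10t$ joined completely to $Q\cup R$. Starting from one block, build an infinite graph $\Gamma$ by gluing fresh pieces at single nodes, according to two rules.

- Each node not yet in a *large clique* is placed in a fresh one of size $29t$. Each new node of that clique becomes a $Q$-node of its own fresh block.
- Each $R$-node not yet in a *short clique* is placed in a fresh one of size $10t+2$. Each new node of that clique becomes an $R$-node of its own fresh block.

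Every node of $\Gamma$ has degree $d=59t-2$.

*The graph $\Gamma$ has no induced $T$.* Suppose it has one. A $P$-node of tree-degree 3 has at most one tree-neighbor in its large clique, so it has two in $Q\cup R$. No other $P$-node of the same block can then belong to the tree, since this would create a 4-cycle.

Call the center of $T$ and its three neighbors *deep*. The tree-neighbors of a deep node all have tree-degree 3. A deep $Q$-node or $R$-node has at most one tree-neighbor in its block, because two would both lie in $P$. A deep $Q$-node would therefore have tree-degree at most 2, so no $Q$-node is deep.

If the center is a $P$-node, its neighborhood is covered by three cliques, and so it has a tree-neighbor in $Q$. If the center is an $R$-node, it must have a tree-neighbor in its large clique, and that neighbor is a $Q$-node. In both cases some $Q$-node is deep, a contradiction.

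*The norm of $\Gamma$.* The vector with entries $10,9,5$ on $Q,P,R$ satisfies $Ax\le29t\,x$ within a block. Hence every piece has norm at most $29t$. Removing from each piece the node at which it was glued makes the pieces node-disjoint. The remaining edges join each node to at most one older node, so they form a forest. A forest of maximum degree $d$ has norm at most $2\sqrt d$. Thus every finite subgraph of $\Gamma$ has norm at most $29t+2\sqrt d$.

*A finite example.* Fix $M$, and let $\Gamma'$ be the ball of radius $22$ around a node $o$ of $\Gamma$. Take a bipartite $d$-regular graph of girth above $Md$, such as the double cover of a graph from [17], and split it into $d$ perfect matchings. Place a copy of $\Gamma'$ at each of its nodes. For each node of $\Gamma'$ of degree $d-j$, join its copies along the first $j$ matchings.

The result $G$ is $d$-regular, and the added edges form a forest on every small set. Therefore
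$$\gamma_M(G)\ge1-\frac{29t+4\sqrt d}{59t-2},$$
and the right side tends to $30/59$ as $t\to\infty$. No copy of $o$ lies in an instance of $T$, so (3) fails for the indicator of such a node. ∎

## 5 Related Work

***Higher-order Clustering.*** Motif conductance was introduced by Benson, Gleich and Leskovec [2] and by Tsourakakis, Pachocki and Mitzenmacher [3]. The latter work also contrasts triangle expansion with edge expansion, and it is the closest precedent for Theorem 1(i). The matrix, conductance and typed instances studied here are those of Carranza et al. [1]. Cheeger inequalities for motifs and hypergraphs [1, 2, 4, 5] relate a higher-order conductance to a higher-order operator. Theorem 1 compares both with their ordinary counterparts in the input graph.

***Induced Trees in Expanders.*** Let $\lambda$ bound the absolute values of the nontrivial adjacency eigenvalues. Draganić and Keevash [6] find induced paths of length $\Omega(n/d)$ when $\lambda<d^{3/4}/100$. Diskin, Krivelevich, Markbreit and Zhukovskii [7] need only that $\lambda/d$ is a sufficiently small constant. Girão and Hurley [8] embed large induced trees of bounded degree, under hypotheses that require small subgraphs to have average degree at most $12/5$.

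Those works find much larger subgraphs than we do. For trees of fixed size, Theorem 1 gives the asymptotically sharp spectral condition. When $d$ and $n/d$ are large, a ratio of $(1+o(1))\Delta$ between $d$ and the second adjacency eigenvalue suffices, and a ratio below $\Delta-1$ does not. The theorem also gives the order of the number of copies through every node and across every cut.

***Excluded Induced Subgraphs.*** Lemma 5 builds on the argument of Gyárfás [9]. Its hulls play a role similar to expander pruning [13] and to the critical sets of [8]. In graphs whose maximum degree is a small fraction of $n$, excluding an induced path [10] or tree [11] forces two linear-sized sets with no edge between them. Graphs in which every cut is crossed by an induced 4-node path are known as $p$-connected [12]. Corollary 1 gives a quantitative form of this property for every tree.

## 6 Conclusion

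This work determined when counting a graphlet can alter the cluster structure of a regular, locally expanding graph. Graphlets with a cycle can do so at any gap, while paths never can. Other trees lose this ability at a gap of $1-(1+o(1))/\Delta$, and we found the exact value for all brooms.

The equivalence holds up to constants that depend on $H$ and $\gamma$ and that we have not optimized. It does not exclude constant-factor gains, or gains that come from uneven degrees or informative types. The exact threshold of a general tree remains open, as does the question of whether $1/(1-\gamma^*(H))=\Delta+O(1)$ for all trees.
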